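# A SHORT PROOF OF HALL'S EDGEWORTH EXPANSIONS IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Hall (1992) gave Edgeworth expansions, with remainder $O\{n^{-1}+(nh)^{-3/2}\}$, for a kernel regression estimator, for its studentized form and for their residual bootstrap versions. We derive all four from one finite-sample inequality, proved by a single application of Esseen's smoothing lemma on the line. No earlier expansion theorem is used. The setting is Hall's: a smooth mean, independent and identically distributed nonsingular errors with enough moments, a bounded kernel of compact support, $n^{-1+\varepsilon}\le h\le n^{-\varepsilon}$, and a regular or random design for which the coefficients of the expansions are bounded. We also identify the extra term needed when a pole in the design density makes one coefficient unbounded.

*Key words and phrases.* Bootstrap, Cramér's condition, difference-based variance estimator, Edgeworth expansion, nonparametric regression, studentization.

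## 1. Introduction

Hall's [9] case for the percentile-$t$ method in nonparametric regression rests on his Theorem 4.1, which supplies four Edgeworth expansions. The studentized ones are the hard ones, because the variance estimator is a sum of dependent terms and converges at a different rate from the numerator.

The proof in [9] first expands the joint law of numerator and variance estimator, to arbitrary order and uniformly over convex sets, using Heinrich's [10] methods for $m$-dependent variables. It transfers this expansion to the ratio as in Bhattacharya and Ghosh [2], and identifies the terms by calculating cumulants. A further argument is outlined for the bootstrap. Neumann [12] and Calonico, Cattaneo and Farrell [5] later treated other forms of studentization, but we know of no simplification of Hall's proof.

We shall dispense with the bivariate expansion, the limit theory for dependent sums and the cumulants of the ratio. The effect of studentizing is read off from one covariance. The resulting bound is uniform over a class of error laws that, with probability tending to one, contains the law of the resampled residuals. The bootstrap therefore needs no second Fourier argument.

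Several devices are borrowed. Conditioning on all but a sparse set of errors is in [9]. Expanding a characteristic function about that of the linear part, and making a statistic conditionally additive in a small block, come from work on symmetric statistics; see Callaert, Janssen and Veraverbeke [4], Bickel, Götze and van Zwet [3], Bentkus, Götze and van Zwet [1] and Götze and Bloznelis [8]. Linearizing a studentized statistic at a fixed threshold is standard; Jirak and Wu [11] give a recent application to Berry–Esseen bounds. Song [14] deduces bootstrap expansions from a finite-sample bound for independent sums. Control of empirical characteristic functions over long ranges is also classical, as in Csörgő and Totik [6]. Our contribution is to combine these devices so that only two frequency ranges occur, each needing only elementary estimates.

Section 2 introduces the statistics and describes the argument, Section 3 states the theorem, and Section 4 proves it.

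## 2. Main ideas

The data are $Y_j=g(x_j)+e_j$, $1\le j\le n$, where $x_1<\dots<x_n$ and the $e_j$ are independent and identically distributed with mean $0$ and variance $\sigma^2$. Put $\mu_p=E(e_1/\sigma)^p$. Fix $d_0,\dots,d_m$ with $\sum d_l=0$ and $\sum d_l^2=1$, and let

$$
\hat g(y)=\frac{\sum_j Y_jK\{(y-x_j)/h\}}{\sum_jK\{(y-x_j)/h\}},\qquad
\hat\sigma^2=\frac1{n-m}\sum_{k=1}^{n-m}\Big(\sum_{l=0}^m d_lY_{k+l}\Big)^2 .
$$

For a fixed point $x$ write $K_j=K\{(x-x_j)/h\}$, $\tau^2=\sum K_j^2$ and $w_j=K_j/\tau$. The standardized and studentized forms of $\hat g(x)-E\hat g(x)$ are

$$
S=\sigma^{-1}\sum w_je_j,\qquad T=\hat\sigma^{-1}\sum w_je_j .
$$

A ratio with zero denominator may be given any value.

For the bootstrap, choose a set $\mathcal I$ of $n'$ indices. Let $\tilde e_j=Y_j-\hat g(x_j)$ for $j\in\mathcal I$, and let $\bar e$ and $\check\sigma^2$ be the mean and variance of the empirical law of these residuals. Given the data $\mathcal X$, draw $e_1^*,\dots,e_n^*$ independently and uniformly from the values $\tilde e_j-\bar e$. Define $\hat\sigma^*$ as $\hat\sigma$ with $e^*_j$ in place of $Y_j$, and put

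$$
S^*=\check\sigma^{-1}\sum w_je_j^*,\qquad T^*=(\hat\sigma^*)^{-1}\sum w_je_j^*,\qquad \hat\mu_p=E\{(e_1^*/\check\sigma)^p\mid\mathcal X\}.
$$

To see how the proof goes, take $\sigma=1$ and $D=\hat\sigma^2-1$. When $\hat\sigma>0$, the event $T\le u$ is the event $S-u(\hat\sigma-1)\le u$, and $\hat\sigma-1$ is close to $D/2-D^2/8$. We choose a sparse arithmetic progression $B$ of indices and, in the squared term only, delete the summands of $D$ that involve $B$. This gives a variable

$$
Z=S-u(D/2-D_0^2/8)
$$

at negligible cost. Given the errors outside $B$, it is a sum of independent terms, so its characteristic function is small at high frequencies. At low frequencies Taylor's formula suffices. Terms of order $n^{-1}$ need not be calculated: it is enough to know that they are polynomials times the normal density.

## 3. Edgeworth expansions

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define

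$$
a_1=(nh)^{1/2}\sum w_j^3,\qquad a_2=nh\sum w_j^4,\qquad b=-\tfrac12(nh)^{-1/2}\sum w_j,
$$

$$
p_1(u)=-\tfrac16a_1(u^2-1),\qquad p_2(u)=-\tfrac1{24}a_2u(u^2-3),
$$

$$
p_3(u)=-\tfrac1{72}a_1^2u(u^4-10u^2+15),\qquad p_4(u)=-bu^2 .
$$

These are Hall's polynomials, with misprinted exponents in $a_2$ and $p_2$ corrected.

Conditions (a)–(e) below are his. The words *smooth*, *nondegenerate* and *nonsingular* are not defined in [9], so we say what we require of them. Of $g$ we need only a Hölder condition of order $1/2$.

(a) The design is equally spaced on a compact interval $I$, or is an ordered random sample from a density on $I$ that is bounded away from zero. A random design is independent of the errors; we condition on it, and our statements hold for almost every design sequence.

(b) $K$ is bounded, has compact support and is nondegenerate: $|K|$ is bounded away from zero on some interval. For a random design, a set of positive measure may replace the interval.

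(c) For some $\varepsilon>0$ and all large $n$, $n^{-1+\varepsilon}\le h\le n^{-\varepsilon}$.

(d) The error law is nonsingular, that is, it has a nonzero absolutely continuous component. It has sufficiently many moments; $Ee_1^{132}<\infty$ is enough for every $\varepsilon$.

(e) The point $x$ is interior to $I$.

For the bootstrap we add the following, whose second part is implied by Hall's condition (2.14).

(f) $\liminf n'/n>0$ and $\max_{j\in\mathcal I}E\{\hat g(x_j)-g(x_j)\}^2\to0$.

**THEOREM 3.1.** *Assume* (a)–(e), *that $g$ is Hölder of order $1/2$ and, as in* [9], *that the coefficient $b$ is bounded. Put*

$$
G(u)=\Phi(u)+(nh)^{-1/2}\mu_3p_1(u)\phi(u)+(nh)^{-1}\{(\mu_4-3)p_2(u)+\mu_3^2p_3(u)\}\phi(u).
$$

*Then, uniformly in $-\infty<u<\infty$,*

$$
P(S\le u)=G(u)+O\{n^{-1}+(nh)^{-3/2}\},\tag{3.1}
$$

$$
P(T\le u)=G(u)+(h/n)^{1/2}\mu_3p_4(u)\phi(u)+O\{n^{-1}+(nh)^{-3/2}\}.\tag{3.2}
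$$

*If* (f) *also holds, the same expansions are valid for $P(S^*\le u\mid\mathcal X)$ and $P(T^*\le u\mid\mathcal X)$, with $\hat\mu_p$ in place of $\mu_p$ and $O_p$ in place of $O$.*

*Without boundedness of $b$, all these statements remain true once*

$$
-\tfrac16n^{-1}\mu_3^2a_1b\,u\phi^{(4)}(u)\tag{3.3}
$$

*is added to the right-hand side of* (3.2).

The four expansions are (2.5)–(2.8) of [9], where boundedness of the coefficients is asserted directly after (2.6). We shall see that $a_1$ and $a_2$ are always bounded, and that $b$ is bounded if the design is regular or its density is bounded near $x$. An example at the end of Section 4 shows that (3.3) cannot always be omitted when the density has a pole.

## 4. Proofs

Write $\|X\|_p=(E|X|^p)^{1/p}$. We use the following standard inequalities; see Petrov [13] for (i), and [7] for the last part of (iii).

(i) *Esseen.* Let $Z$ have characteristic function $\psi$. Let $H$ be a differentiable real function of bounded variation, with $H(-\infty)=0$, $H(\infty)=1$ and Fourier–Stieltjes transform $\hat H$. For an absolute constant $C$ and every $\delta>0$,

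$$
\sup_y|P(Z\le y)-H(y)|\le C\int_{|t|\le1/\delta}|\psi(t)-\hat H(t)|\frac{dt}{|t|}+C\delta\sup|H'| .
$$

(ii) *Marcinkiewicz–Zygmund.* For independent centered $X_k$ and $p\ge2$, $\|\sum X_k\|_p\le C_p(\sum\|X_k\|_p^2)^{1/2}$.

(iii) *Exponential bounds.* For independent real $X_k$ with $|X_k|\le c_k$, Hoeffding's inequality is

$$
P\Big\{\Big|\sum(X_k-EX_k)\Big|>y\Big\}\le2\exp\Big\{-y^2\Big/\Big(2\sum c_k^2\Big)\Big\}.
$$

A binomial variable of mean $\nu$ lies outside $[\nu/2,2\nu]$ with probability at most $2e^{-\nu/8}$. The empirical distribution function $F_n$ of a random sample from $F$ satisfies $P(\sup|F_n-F|>y)\le Ce^{-2ny^2}$.

For a real random variable $X$ and $z\in\mathbb R^2$, put $\chi_X(z)=E\exp\{i(z_1X+z_2X^2)\}$. The main step is the next result, in which the weights are arbitrary and the error law may be discrete.

**PROPOSITION 4.1.** *Let $e_1,\dots,e_n$, $n>m$, be independent and identically distributed with mean $0$, variance $1$ and moments $\mu_p$. Suppose that*

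$$
\mu_{132}\le M,\qquad |\chi_{e_1}(z)|\le\rho<1\quad\text{for }1\le|z|\le n .\tag{4.1}
$$

*Let $w_j$, $d_l$, $r_k$ be real numbers with $\sum w_j^2=\sum d_l^2=1$ and $\sum r_k^2\le M$. Define*

$$
S=\sum w_je_j,\qquad s^2=\frac1{n-m}\sum_{k=1}^{n-m}\Big(r_k+\sum_{l=0}^m d_le_{k+l}\Big)^2,
$$

$$
N=1/\max w_j^2,\qquad \delta=n^{-1}+N^{-3/2},
$$

$$
\kappa=\frac{\mu_3}n\sum w_j,\qquad \kappa_3=\mu_3\sum w_j^3,\qquad\kappa_4=(\mu_4-3)\sum w_j^4,
$$

$$
G=\Phi-\tfrac16\kappa_3\Phi^{(3)}+\tfrac1{24}\kappa_4\Phi^{(4)}+\tfrac1{72}\kappa_3^2\Phi^{(6)} .
$$

*Then, for all $u$ and with implied constants depending only on $m$, $M$ and $\rho$,*

$$
P(S\le u)=G(u)+O(\delta),\qquad P(S/s\le u)=G(u)-\tfrac12\kappa uG''(u)+O(\delta).
$$

**PROOF.** Note that $N\le n$, $\kappa=O(n^{-1/2})$, $\kappa_3=O(N^{-1/2})$ and $\kappa_4=O(N^{-1})$. The assertions are trivial for bounded $N$, so let $N$ be large. Put

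$$
q=\lfloor N^{1/7}\rfloor,\qquad\ell=\log N .
$$

We shall expand the distribution of $S-\lambda(s-1)$, uniformly in $|\lambda|\le\ell$.

*Step 1: Removing the square root.* For $J\subseteq\{1,\dots,n-m\}$ let

$$
\xi_k=\Big(r_k+\sum_l d_le_{k+l}\Big)^2-1,\qquad D_J=\frac1{n-m}\sum_{k\in J}\xi_k .
$$

We have $E\xi_k=r_k^2$, and $D_J$ splits into $m+1$ sums of independent terms. Hence, by (ii),

$$
\|D_J\|_{66}\le Cn^{-1}|J|^{1/2}.\tag{4.2}
$$

Among the residue classes modulo $q$ in $\{1,\dots,n\}$, choose one, $B$, with $\sum_{j\in B}w_j^2\ge1/q$. It has at most $2n/q$ elements. Let $D=s^2-1$ be the full sum $D_J$, and let $D_0$ be the sum over those $k$ for which $\{k,\dots,k+m\}$ misses $B$. Define

$$
R=\tfrac12D-\tfrac18D_0^2,\qquad Z=S-\lambda R,\qquad\psi(t)=Ee^{itZ}.
$$

For all $D\ge-1$ we have $|(1+D)^{1/2}-1-D/2+D^2/8|\le|D|^3$. Therefore

$$
|s-1-R|\le|D|^3+|D-D_0|\,|D+D_0| .
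$$

The sum $D-D_0$ has $O(n/q)$ terms, so (4.2) gives $\|s-1-R\|_{22}\le Cn^{-1}q^{-1/2}$. By Markov's inequality,

$$
P\{|S-\lambda(s-1)-Z|>n^{-1}\}\le C\ell^{22}q^{-11}=O(\delta).\tag{4.3}
$$

*Step 2: High frequencies.* Write $\chi=\chi_{e_1}$. Every characteristic function satisfies $1-|\chi(2z)|^2\le4\{1-|\chi(z)|^2\}$. Doubling a short vector until its length lies in $[1,2)$, we deduce from (4.1) that

$$
|\chi(z)|\le\exp\{-c\min(|z|^2,1)\}\quad\text{for }|z|\le n,\qquad c=(1-\rho^2)/8 .\tag{4.4}
$$

Condition on the $e_j$ with $j\notin B$. This fixes $D_0$. Since $q>m$, no $\xi_k$ involves two of the remaining errors. Thus

$$
Z=Z_0+\sum_{j\in B}v_j\cdot(e_j,e_j^2),\qquad v_j=(w_j,0)+\theta_j,
$$

where $Z_0$ and the $\theta_j$ are fixed by the conditioning. The vector $\theta_j$ is $-\lambda/\{2(n-m)\}$ times the sum of the coefficients of $(e_j,e_j^2)$ in at most $m+1$ of the $\xi_k$. Hence $\|\theta_j\|_6\le C\ell/n$. Outside an event of probability $O(\ell^6n^{-2})$, therefore, $|\theta_j|\le\frac14n^{-1/2}$ for all $j\in B$. In that case the triangle inequality gives

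$$
\max_{j\in B}|v_j|\le\frac1q,\qquad\sum_{j\in B}|v_j|^2\ge\frac1{4q}.
$$

For $q\le|t|\le n$ we then have $\min(|tv_j|^2,1)\ge q^2|v_j|^2$, so that $\prod_{j\in B}|\chi(tv_j)|\le e^{-cq/4}$ by (4.4). Consequently

$$
|\psi(t)|\le e^{-cq/4}+C\ell^6n^{-2}=O(\ell^6N^{-2}),\qquad q\le|t|\le n.\tag{4.5}
$$

*Step 3: Low frequencies.* Let $|t|\le q$ and $f(t)=Ee^{itS}$. Since $|tw_j|\le1$, each factor $Ee^{itw_je_j}$ of $f$ has real part at least $1/2$. Taylor's formula for its logarithm gives

$$
\log f(t)+\tfrac12t^2=\tfrac16\kappa_3(it)^3+\tfrac1{24}\kappa_4(it)^4+O(|t|^5N^{-3/2}).
$$

The right-hand side is $O(|t|^3N^{-1/2})=O(1)$. Exponentiating,

$$
\begin{aligned}
f(t)&=e^{-t^2/2}\{1+O(|t|^3N^{-1/2})\},\\
f(t)&=\hat G(t)+O\{N^{-3/2}(|t|^5+|t|^9)e^{-t^2/2}\}.
\end{aligned}\tag{4.6}
$$

Put $E_tX=E(Xe^{itS})/f(t)$. By (4.2), $E|R|^3+E|R^2-D^2/4|=O(n^{-3/2})$. Expanding $e^{-it\lambda R}$, we obtain

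$$
\begin{aligned}
\psi(t)={}&f(t)\{1-\tfrac12it\lambda E_tD+\tfrac18it\lambda E_t(D_0^2)+\tfrac18(it\lambda)^2E_t(D^2)\}\\
&+O\{\ell^3n^{-3/2}(t^2+|t|^3)\}.
\end{aligned}\tag{4.7}
$$

Call a function on $[-q,q]$ *minor* if it has the form

$$
n^{-1}\big[Q(it)+O\{N^{-1/2}(1+|t|)^C\}\big],
$$

where $Q$ is a real polynomial of bounded degree with bounded coefficients. We claim that

$$
E_tD-it\kappa\quad\text{and every}\quad E_t(D_J^2)\quad\text{are minor.}\tag{4.8}
$$

If $X$ depends only on the errors indexed by a set $U$, the other factors cancel and

$$
E_tX=E(Xe^{itS_U})/Ee^{itS_U},\qquad S_U=\sum_{j\in U}w_je_j .
$$

This has two consequences. First, $E_t$ is multiplicative on variables that depend on disjoint sets of errors. Second, if $|U|\le2m+1$ and $\|X\|_2\le C$, the denominator has modulus at least $2^{-2m-1}$, and the quotient rule gives

$$
|(d/dt)^pE_tX|\le C\max_{j\in U}|w_j|^p,\qquad p=1,2,3,\tag{4.9}
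$$

together with $|E_tX|\le C$.

Let $A(t)=E_tD_J$. Then $A(0)=O(n^{-1})$, $A'(0)=iE(SD_J)$ and $A(-t)=\overline{A(t)}$. By (4.9), $A^{(p)}=O(n^{-1}\sum|w_j|^p)$, so

$$
A'=O(n^{-1/2}),\qquad A''=O(n^{-1}),\qquad A'''=O(n^{-1}N^{-1/2}).
$$

Taylor's formula shows that $A(t)-itE(SD_J)$ is minor. So is $A(t)^2$, because $E(SD_J)=O(n^{-1/2})$. Next, by multiplicativity,

$$
V(t):=E_t(D_J^2)-A(t)^2=\frac1{(n-m)^2}\sum_{\substack{j,k\in J\\|j-k|\le m}}\{E_t(\xi_j\xi_k)-E_t\xi_j\,E_t\xi_k\}.
$$

Here $V(0)=O(n^{-1})$, and (4.9) gives $V'=O(n^{-2}\sum|w_j|)=O(n^{-3/2})$. Thus $V$ is minor, and hence so is $E_t(D_J^2)$. Finally, $E(e_{k+l}\xi_k)=\mu_3d_l^2+2r_kd_l$, whence

$$
E(SD)=\frac1{n-m}\sum_{l=0}^m\sum_{k=1}^{n-m}w_{k+l}(\mu_3d_l^2+2r_kd_l)=\kappa+O(n^{-1}).
$$

The last equality uses $\sum_kw_{k+l}=\sum_jw_j+O(1)$ and $\sum_k|w_{k+l}r_k|\le M^{1/2}$. This proves (4.8).

Insert (4.6) and (4.8) in (4.7), noting that $\ell\kappa$ and $\ell^2N^{-1/2}$ are bounded. For $|t|\le q$,

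$$
\psi(t)=\hat H(t)+O\{\delta|t|(1+|t|)^Ce^{-t^2/2}+\ell^3n^{-3/2}(t^2+|t|^3)\},\tag{4.10}
$$

where

$$
\hat H(t)=\hat G(t)\{1-\tfrac12\lambda\kappa(it)^2\}+n^{-1}it\{\lambda Q_1(it)+\lambda^2Q_2(it)\}e^{-t^2/2}.
$$

This is the Fourier–Stieltjes transform of

$$
H(y)=G(y)-\tfrac12\lambda\kappa G''(y)+n^{-1}\{\lambda\pi_1(y)+\lambda^2\pi_2(y)\}\phi(y).\tag{4.11}
$$

The real polynomials $Q_1,Q_2,\pi_1,\pi_2$ have bounded degrees and coefficients. In particular $\sup|H'|\le C$ and $|\hat H(t)|\le Ce^{-t^2/4}$.

*Step 4: Inversion.* Apply (i), noting that $1/\delta\le\min(n,N^{3/2})$. By (4.10), the range $|t|\le q$ contributes $O(\delta+\ell^3q^3n^{-3/2})=O(\delta)$. By (4.5), the rest contributes $O(\ell^7N^{-2})=O(\delta)$. Hence $P(Z\le y)=H(y)+O(\delta)$. Since $H'$ is bounded, (4.3) now gives

$$
P\{S-\lambda(s-1)\le y\}=H(y)+O(\delta)
$$

for all $y$ and all $|\lambda|\le\ell$.

The choice $\lambda=0$ proves the first assertion. For $|u|\le\ell$, the choice $\lambda=y=u$ proves the second, because the last term of (4.11) is then $O(n^{-1})$ and $P(s=0)\le ED^2=O(n^{-1})$. For $|u|\ge\ell$, the function $G(u)-\frac12\kappa uG''(u)$ is within $O(e^{-\ell^2/4})=O(\delta)$ of the indicator of $u>0$. The cases $u=\pm\ell$ and monotonicity show that $P(S/s\le u)$ is also within $O(\delta)$ of that indicator. □

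It remains to check (4.1) for the errors and for the residuals.

**LEMMA 4.2.** *Assume* (a)–(d). *There are constants $M$ and $\rho<1$ such that* (4.1) *holds for $e_1/\sigma$ and, under* (f), *holds with probability tending to one for the conditional law of $e_1^*/\check\sigma$.*

**PROOF.** Take $\sigma=1$. The function $\chi_{e_1}^2$ is the characteristic function of $(e_1+e_2,\,e_1^2+e_2^2)$. This vector has a nonzero absolutely continuous component, since the map defining it has nonzero Jacobian off the diagonal. The characteristic function of a density is continuous, has modulus less than $1$ away from the origin, and vanishes at infinity. Hence

$$
\rho_0:=\sup_{|z|\ge1/4}|\chi_{e_1}(z)|<1 .
$$

Take $M=\mu_{132}+1$ and $\rho=(1+\rho_0)/2$. The first assertion follows.

For the second, write $\eta_j=\hat g(x_j)-g(x_j)=\beta_j+\sum_kW_{jk}e_k$, with $\beta_j$ and $W_{jk}$ nonrandom. By (f),

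$$
\alpha:=\max_{j\in\mathcal I}\Big(\beta_j^2+\sum_kW_{jk}^2\Big)\to0,
$$

and by (ii), $\|\eta_j\|_{132}\le C\alpha^{1/2}$. Since $\tilde e_j=e_j-\eta_j$, the law of large numbers and Minkowski's inequality show that, in probability,

$$
\bar e\to0,\qquad\check\sigma\to1,\qquad\hat\mu_{132}\to\mu_{132}.\tag{4.12}
$$

This settles the moment condition.

We shall twice use the effect of an affine change on $\chi$. If $|\theta-1|\le1/10$ and $|\zeta|\le1/10$, then

$$
|\chi_{\theta X+\zeta}(z)|=|\chi_X(z')|,\qquad z'=(\theta z_1+2\theta\zeta z_2,\ \theta^2z_2),\qquad\tfrac12|z|\le|z'|\le2|z| .\tag{4.13}
$$

Put $\omega_j(z)=\exp\{i(z_1\tilde e_j+z_2\tilde e_j^2)\}$ and $\tilde\chi(z)=n'^{-1}\sum_{j\in\mathcal I}\omega_j(z)$. By (4.12) and (4.13), it suffices to prove

$$
\sup_{1/2\le|z|\le2n}|\tilde\chi(z)|\le\rho_0+o_p(1).\tag{4.14}
$$

Now $\tilde e_j=(1-W_{jj})e_j+\zeta_j$, where $\zeta_j$ is independent of $e_j$ and $W_{jj}^2+E\zeta_j^2\le\alpha$. Condition on $\zeta_j$ and apply (4.13) and Chebyshev's inequality. For large $n$ this gives

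$$
|E\omega_j(z)|\le\rho_0+100\alpha,\qquad|z|\ge\tfrac12 .\tag{4.15}
$$

Let $K$ vanish outside $[-L,L]$, and cut the line into cells of length $Lh$. Each residual depends only on the errors in its own cell and the two adjacent cells.

Discard the cells that hold more than $n/\log^2n$ design points. There are at most $\log^2n$ of them, so their total length tends to zero by (c). Their mass under the design law $F$, which we take to be uniform for a regular design, also tends to zero by absolute continuity. Since $\sup|F_n-F|=O(n^{-1/3})$ almost surely, they hold $o(n)$ design points. Deleting their terms from $\tilde\chi$ therefore leaves a sum $\Sigma(z)$ with $\sup_z|\tilde\chi(z)-\Sigma(z)|=o(1)$.

Group the terms of $n'\Sigma(z)$ by cell. Cell totals whose positions are congruent modulo $3$ are independent. Each is bounded by the number of design points in its cell, and the squares of these numbers sum to at most $n^2/\log^2n$. Apply Hoeffding's inequality to the real and imaginary parts in each of the three classes. For every $y>0$ and every $z$,

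$$
P\{|\Sigma(z)-E\Sigma(z)|>y\}\le12\exp(-c'y^2\log^2n),
$$

where $c'>0$ is a constant. By (4.15) and a union bound, the estimate (4.14) holds on an $n^{-1}$-net of the annulus having $O(n^4)$ points. It extends to the whole annulus because the Lipschitz constant of $\tilde\chi$ is at most $n'^{-1}\sum(|\tilde e_j|+\tilde e_j^2)=O_p(1)$. □

**PROOF OF THEOREM 3.1.** By (a), (b) and (e), there is a $c>0$ such that, for large $n$, at least $cnh$ of the $|K_j|$ exceed $c$. For a random design this follows from the binomial bound in (iii), condition (c) and the Borel–Cantelli lemma. Therefore

$$
N=\tau^2/\max K_j^2\ge c'nh
$$

for some $c'>0$. It follows that $a_1$ and $a_2$ are bounded and that $\delta=O\{n^{-1}+(nh)^{-3/2}\}$. If the design is regular, or its density is bounded near $x$, the same argument shows that only $O(nh)$ weights are nonzero. Then $b$ is bounded, by the Cauchy–Schwarz inequality.

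Put $r_k=\sigma^{-1}\sum_ld_lg(x_{k+l})$. Since $\sum d_l=0$, the Hölder condition gives $r_k^2\le C(x_{k+m}-x_k)$, so $\sum r_k^2$ is bounded. By Lemma 4.2, after enlarging $M$, Proposition 4.1 applies to the variables $e_j/\sigma$ with these $r_k$. Under (f), with probability tending to one, it also applies conditionally to the variables $e_j^*/\check\sigma$ with $r_k=0$. The ratio $S/s$ is $T$ in the first case and $T^*$ in the second.

The function $G$ of the proposition is that of the theorem, and uniformly in $u$,

$$
-\tfrac12\kappa uG''(u)=\tfrac12\kappa u^2\phi(u)+\tfrac1{12}\kappa\kappa_3u\phi^{(4)}(u)+O(N^{-3/2}).
$$

Since $\kappa=-2\mu_3b(h/n)^{1/2}$ and $\kappa_3=\mu_3a_1(nh)^{-1/2}$, the first term on the right is $(h/n)^{1/2}\mu_3p_4(u)\phi(u)$. The second is (3.3), which is $O(n^{-1})$ when $b$ is bounded. The same calculation with $\hat\mu_p$ gives the bootstrap expansions. □

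We end with the example promised in Section 3; it plays no part in the proof. Take $I=[-1,1]$, $x=0$, $K(y)=(1-y^2)_+$, $h=n^{-1/5}$, $\mu_3\ne0$ and $n_k=2^{3^k}$. For each large $k$, spread design mass $n_k^{-1/10}$ uniformly over the set where $n_k^{-1/20}\le K(n_k^{1/5}y)\le2n_k^{-1/20}$. Spread the remaining mass uniformly over $I$.

When $n=n_k$, the earlier masses lie outside $[-h,h]$ and the later ones total $o(h)$. By the binomial bound, almost surely,

$$
\sum K_j^p\asymp n^{4/5}+n^{9/10-p/20},\qquad p=1,2,3.
$$

Thus $a_1\asymp1$ and $|b|\asymp n^{1/20}$. Along this sequence the term (3.3) at $u=1$ has size $n^{-19/20}$, which exceeds the remainder in (3.2).
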